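# A sharp convergence threshold for multi-block decomposition with partial derivative information

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of a function whose derivatives are available for one block of variables and unavailable for $q$ other blocks. We extend the decomposition method of Liuzzi and Risi, where $q=1$, by giving each derivative-free block its own pattern search stepsize, multiplied by $\phi_i\ge1$ after a success and by $\theta_i<1$ after a failure. We prove that a stationary limit point is guaranteed for all continuously differentiable functions with compact level sets if and only if $P=\sum_i\ln(1/\theta_i)/\ln(\phi_i/\theta_i)\le1$. If $P>1$, all $\phi_i>1$ and the forcing function is quadratic, the method can fail on a semialgebraic function from an open set of starting points. For Lipschitz gradients, a quadratic forcing function and no optional steps, we also determine the worst-case iteration complexity. With doubling and halving, its order is $\varepsilon^{-2}$ for one derivative-free block and $\varepsilon^{-4}$ for two, and it is infinite for three.

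**Keywords** Unconstrained optimization · Block decomposition method · Pattern search · Worst-case complexity

## 1 Introduction

We are concerned with the problem

$$\min_x f(x),\qquad x=(y,z)=(y_1,\dots,y_q,z), \tag{1}$$

where $y_i\in\Re^{n_i}$, $z\in\Re^m$ and $f$ is continuously differentiable. The partial gradient $\nabla_zf$ can be computed, whereas the partial gradients $\nabla_if$ with respect to the blocks $y_i$ cannot.

For $q=1$, Liuzzi and Risi [9] alternate a pattern search iteration in $y$ with an Armijo iteration in $z$. They prove that a stationary limit point exists for every expansion factor $\phi\ge1$ and contraction factor $\theta\in(0,1)$. Among their motivations are multidisciplinary design and Nash games, where several disciplines or players may lack derivatives. It is then natural to let each of these run its own pattern search, with its own stepsize and factors $\phi_i,\theta_i$. We ask how many such blocks the method can support. The answer depends only on

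$$P=\sum_{i=1}^qp_i,\qquad p_i=\frac{\ln(1/\theta_i)}{\ln(\phi_i/\theta_i)}\in(0,1]. \tag{2}$$

The table summarizes the results for functions with a compact level set. Its last column assumes a Lipschitz gradient, a quadratic forcing function and no optional steps.

| Parameters | Stationary limit point guaranteed | Worst-case iterations to gradient norm $\varepsilon$ |
|---|---|---|
| $P<1$ | yes | $\Theta(\varepsilon^{-2})$ |
| $P=1$, $q\ge2$ | yes | $\Theta(\varepsilon^{-4})$ |
| $P=1$, $q=1$ (that is, $\phi_1=1$) | yes | $\exp(\Theta(\varepsilon^{-2}))$ |
| $P>1$ | no | infinite |

For common factors $\phi,\theta$, the condition $P\le1$ reads $\phi\theta^{q-1}\ge1$.

The convergence results that we know for methods with several derivative-free stepsizes rely on an additional device, such as extrapolation [10], bounds on the stepsize after a success [7], or a lower bound proportional to the largest stepsize [2]. For a single stepsize, the number $p_i$ appears in the analysis of probabilistic direct search by Gratton et al. [5]. Huang and Zhang [6] show that this method can fail when random poll sets contain a descent direction too rarely, because the stepsizes become summable. We use the same counting of successes and failures. Here, however, every block polls a positive spanning set at every iteration, and the failures have to be produced by the motion of the other variables.

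Our examples also differ from those of Powell [11], where the steps do not tend to zero, and from those of Audet [1], which concern a single stepsize. To our knowledge, neither the threshold $P=1$ nor the two critical complexity orders have been established before.

In what follows, $\|\cdot\|$ is the Euclidean norm and $C$ is a positive constant that may change from line to line. A *forcing function* $\sigma$ is continuous, non-decreasing, positive for $t>0$, and satisfies $\sigma(t)/t\to0$ as $t\to0^+$. For $z\in\Re^2\setminus\{0\}$ we write the polar angle as $2\pi t$, and we regard 1-periodic functions of $t$ as functions of $z$. We make the following standing assumption.

**Assumption 1** The set $\mathcal L_0=\{x:f(x)\le f(x^0)\}$ is compact.

Section 2 illustrates the mechanism, and Sect. 3 recalls the two iteration maps. Section 4 defines the algorithm and establishes the threshold. Section 5 deals with complexity. The constructions of the examples are given in the appendix.

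## 2 An illustrative example

Let $\phi_i=2$ and $\theta_i=1/2$, let the $y_i$ be scalars, and consider

$$f(y,z)=\psi(z)+\sum_{i=1}^q\chi_i(t)\,y_i,\qquad z\in\Re^2, \tag{3}$$

where the $\chi_i$ are non-negative, 1-periodic and sum to one. No point is stationary, and block $i$ can make progress only when $\chi_i(t)>0$.

Suppose that the gradient iteration carries $z$ slowly around the origin. With three blocks, each $\chi_i$ needs to be positive on only 40% of the circle. Each stepsize is then halved more often than it is doubled. All the stepsizes vanish geometrically, although the blocks take turns at succeeding. With two blocks, one of the $\chi_i$ must be positive on more than half of the circle, and this arrangement is impossible. Proposition 5 and Theorem 7 make this picture rigorous.

## 3 The derivative-free and derivative-based mappings

Both maps are taken from [9]. For each $i$, let $D_i$ be a finite set of unit vectors that positively spans the subspace of the variables $y_i$.

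**Iteration Map** $DF_i(x,\Delta)$

DATA: $D_i$, $\theta_i\in(0,1)$, $\phi_i\ge1$, a forcing function $\sigma$.

STEP 1: If $f(x+\Delta w)\le f(x)-\sigma(\Delta)$ for some $w\in D_i$, set $\tilde x=x+\Delta w$ and $\tilde\Delta=\phi_i\Delta$ (*success*). Otherwise set $\tilde x=x$ and $\tilde\Delta=\theta_i\Delta$ (*failure*).

OUTPUT: $\tilde x$, $\tilde\Delta$.

**Iteration Map** $LS(x,d)$

DATA: $\gamma,\delta\in(0,1)$, $\Lambda>0$.

STEP 1: Find the largest $\beta\in\{\Lambda,\delta\Lambda,\delta^2\Lambda,\dots\}$ with $f(y,z+\beta d)\le f(x)+\gamma\beta\nabla_zf(x)^\top d$.

OUTPUT: $(y,z+\beta d)$.

**Assumption 2** There are $r,R>0$ such that, in every call of $LS(x,d)$,

$$\nabla_zf(x)^\top d\le-r\|\nabla_zf(x)\|^2,\qquad\|d\|\le R\|\nabla_zf(x)\|.$$

**Proposition 3** ([9, Proposition 4]) *Under Assumption 2, the map LS is well defined. If $x^k\to\bar x$ and $f(x^k)-f(LS(x^k,d^k))\to0$, then $\nabla_zf(\bar x)=0$.*

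## 4 A multi-block decomposition algorithm

We write $x^{k,i}=(y_1^{k+1},\dots,y_{i-1}^{k+1},y_i^k,\dots,y_q^k,z^k)$ for $i=1,\dots,q+1$.

**Algorithm 1**

**Data:** $x^0$, $\Delta_1^0,\dots,\Delta_q^0>0$, $c\ge1$.

**Step 0:** Set $k=0$.

**Step 1:** For $i=1,\dots,q$:

(a) Compute $(\tilde x,\Delta_i^{k+1})=DF_i(x^{k,i},\Delta_i^k)$.

(b) Choose $y_i^{k+1}$ such that $f(x^{k,i+1})\le f(\tilde x)$ and
$$\|y_i^{k+1}-y_i^k\|\le c\max\{\Delta_i^k,\ f(x^{k,i})-f(x^{k,i+1})\}.$$

**Step 2:**

(a) Compute $\tilde x=LS(x^{k,q+1},d^k)$, with $d^k$ satisfying Assumption 2.

(b) Choose $z^{k+1}$ such that $f(y^{k+1},z^{k+1})\le f(\tilde x)$.

**Step 3:** Set $x^{k+1}=(y^{k+1},z^{k+1})$, increase $k$ by one and go to Step 1.

*Remark 4* For $q=1$ this is the algorithm of [9]. The *basic version* takes no optional steps, that is, it always accepts $\tilde x$ in (b). All our examples use the *elementary setting*: the basic version with $n_i=1$, $D_i=\{\pm1\}$ and $d^k=-\nabla_zf(y^{k+1},z^k)$.

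Let $s_i^k=1$ if block $i$ succeeds at iteration $k$ and $s_i^k=0$ otherwise, and let $s^k=\sum_is_i^k$. We measure how small a stepsize is by its *depth* $h_i^k=-\ln\Delta_i^k/\ln(\phi_i/\theta_i)$. The update rules give

$$h_i^{k+1}=h_i^k+p_i-s_i^k,\qquad\sum_{i=1}^q(h_i^K-h_i^0)=\sum_{k<K}(P-s^k). \tag{4}$$

In the next two propositions, whose proofs are in the appendix, the parameters of the maps and the initial stepsizes are fixed in advance.

**Proposition 5** *Let $P>1$. There exist a coercive $f:\Re^{q+2}\to\Re$ with Lipschitz gradient and a point $x^0$ such that, in the elementary setting, $\|\nabla f(x^k)\|\ge1/\sqrt q$ for all $k$.*

That example is built around one trajectory and contains an infinite spiral. Neither feature is needed when the stepsizes can expand and the forcing function is quadratic.

**Proposition 6** *Let $P>1$, $\phi_i>1$ for all $i$, $\sigma(t)=\sigma_0t^2$ and $\nu\in\{2,3,\dots,\infty\}$. There exist a coercive $C^\nu$ function $f:\Re^{q+2}\to\Re$ with Lipschitz gradient, semialgebraic if $\nu<\infty$, and a nonempty open set of starting points with the following property. In the elementary setting, the set of limit points of $\{x^k\}$ is the circle $\{(0,z):\|z\|=1\}$, and this circle contains no stationary point.*

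We can now give the main result.

**Theorem 7** *The following statements are equivalent.*

(i) *$P\le1$.*

(ii) *For all block dimensions and all $f$, $x^0$ satisfying Assumption 1, every sequence generated by Algorithm 1 has a stationary limit point.*

*Proof* By Proposition 5, (ii) implies (i). Conversely, let $P\le1$. No step increases $f$, so the iterates stay in $\mathcal L_0$ and $f(x^k)-f(x^{k+1})\to0$. Hence $\Delta_i^k\to0$ along the successes of block $i$, if there are infinitely many. Since failures contract the stepsize, $\Delta_i^k\to0$ along the whole sequence. Step 1(b) then gives $\|y^{k+1}-y^k\|\to0$.

It follows that $h_i^K\to\infty$ for every $i$. In (4), the term $P-s^k$ is positive only when $s^k=0$. Therefore all the blocks fail together at infinitely many iterations. Take a subsequence of these along which $x^k\to\bar x$. Along it, $x^{k,i}\to\bar x$ for all $i$, and

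$$\frac{f(x^{k,i}+\Delta_i^kw)-f(x^{k,i})}{\Delta_i^k}>-\frac{\sigma(\Delta_i^k)}{\Delta_i^k},\qquad w\in D_i,\quad i=1,\dots,q.$$

In the limit, $\nabla f(\bar x)^\top w\ge0$ for all $w\in D_i$, so that $\nabla_if(\bar x)=0$. Proposition 3, applied to the points $x^{k,q+1}$, gives $\nabla_zf(\bar x)=0$. $\square$

## 5 Worst-case complexity

In this section we consider the basic version with $\sigma(t)=\sigma_0t^2$. We denote by $\mathcal F(L,F)$ the class of problems where $\nabla f$ is $L$-Lipschitz and $f(x^0)-\min f\le F$. For $\varepsilon\in(0,1]$, let $K_\varepsilon$ be the first index $k$ with $\|\nabla f(x^k)\|\le\varepsilon$.

The lower bounds come from prescribing the outcomes of the polls. A *schedule* divides the iterations $0,\dots,K-1$ into $J$ consecutive stages. A stage is either a single iteration at which all blocks fail (an *empty stage*), or a run of iterations at which one fixed block succeeds and the others fail. A schedule determines all the stepsizes. The next result is proved in the appendix.

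**Proposition 8** *There are $\eta,L,C>0$, depending only on $q$ and the parameters of the maps, with the following property. If a schedule satisfies $\sum_{k<K}s_i^k\Delta_i^k\le\eta\varepsilon$ for all $i$, then some problem in $\mathcal F(L,CJ\varepsilon^2)$ with $m=1$ has $K_\varepsilon\ge K$ in the elementary setting.*

**Theorem 9** *On $\mathcal F(L,F)$ the following bounds hold, with $C$ depending only on $L$, $F$, $q$ and the data of the algorithm:*

(i) *$K_\varepsilon\le C\varepsilon^{-2}$ if $P<1$;*

(ii) *$K_\varepsilon\le C\varepsilon^{-4}$ if $P=1$ and $q\ge2$;*

(iii) *$K_\varepsilon\le\exp(C\varepsilon^{-2})$ if $P=1$ and $q=1$.*

*Each bound is sharp in the elementary setting: there are $L,F$ such that, for every small $\varepsilon$, some problem in $\mathcal F(L,F)$ satisfies the reverse inequality with another positive constant. If $P>1$, a single problem has $K_\varepsilon=\infty$ for all $\varepsilon<1/\sqrt q$.*

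*Proof* The last assertion is Proposition 5. For the upper bounds, let

$$\zeta_k=\max\{\Delta_1^k,\dots,\Delta_q^k,\|\nabla_zf(x^{k,q+1})\|\}.$$

We have $\sum_ks_i^k(\Delta_i^k)^2\le F/\sigma_0$ and $(\Delta_i^{k+1})^2\le(\theta_i^2+\phi_i^2s_i^k)(\Delta_i^k)^2$. Summing the latter gives $\sum_k(\Delta_i^k)^2\le C$. The Armijo steplength is at least $\min\{\Lambda,2\delta(1-\gamma)r/(LR^2)\}$, so Step 2 decreases $f$ by at least $\|\nabla_zf(x^{k,q+1})\|^2/C$. Thus

$$\sum_k\zeta_k^2\le C,\qquad h_i^k\ge-C. \tag{5}$$

The points $x^{k,i}$ and $x^{k+1}$ are within $C\zeta_k$ of $x^k$. If block $i$ fails, then $-\nabla f(x^{k,i})^\top w\le(\sigma_0+L/2)\Delta_i^k$ for all $w\in D_i$, and hence $\|\nabla_if(x^{k,i})\|\le C\zeta_k$.

Let $G$ be the set of $k<K_\varepsilon$ such that every block fails in at least one of the iterations $k$ and $k+1$. For $k\in G$ we get $\varepsilon<\|\nabla f(x^k)\|\le C(\zeta_k+\zeta_{k+1})$. By (5), $|G|\le C\varepsilon^{-2}$. Note that $G$ contains every $k<K_\varepsilon$ with $s^k=0$.

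If $P<1$, then (4) and (5) give $(1-P)K_\varepsilon\le|G|+C$, which proves (i). If $P=1$, they give

$$h_i^K\le C\varepsilon^{-2},\qquad|\{k<K:s^k\ne1\}|\le C\varepsilon^{-2}\qquad\text{for all }K\le K_\varepsilon. \tag{6}$$

In particular $\Delta_1^k\ge\exp(-C\varepsilon^{-2})$ for $k\le K_\varepsilon$, and (iii) follows from (5).

Let now $P=1$ and $q\ge2$, so that all $p_i<1$. If $k<K_\varepsilon$ and $s^k=s^{k+1}=1$ with different successful blocks, then $k\in G$. By (6), the set of successful blocks therefore changes at most $C\varepsilon^{-2}$ times before $K_\varepsilon$. While this set is constant and nonempty, some $h_i^k$ decreases by $1-p_i$ per iteration. By (5) and (6), this lasts at most $C\varepsilon^{-2}$ iterations. The set is empty at most $|G|$ times, and (ii) follows.

For the lower bounds, let $M=\lceil\varepsilon^{-2}\rceil$. We apply Proposition 8 to schedules with at most $(q+1)M$ stages, the first $M$ of which are empty. These $M$ stages already settle case (i). In case (iii) we have $\phi_1=1$, and we append one successful stage of length $\lfloor\eta\varepsilon/(\theta_1^M\Delta_1^0)\rfloor$.

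In case (ii) we append $M$ rounds. In round $j$, each block $i$ in turn receives a stage of length $\lfloor jp_iM/2\rfloor-\lfloor(j-1)p_iM/2\rfloor$. During round $j$ we have $k\ge M+(j-1)M/2-q$, and block $i$ has succeeded at most $jp_iM/2$ times. By (4), $h_i^k\ge h_i^0+p_i(M/2-q)$. The successful stepsizes are thus exponentially small in $M$, and there are at most $M^2/2$ of them. Proposition 8 applies for small $\varepsilon$ and gives $K_\varepsilon\ge M^2/2-q$. $\square$

## 6 Concluding remarks

We have characterized the expansion and contraction factors for which independent pattern searches can be combined with a gradient iteration. The customary choice $\phi=2$, $\theta=1/2$ gives $P=q/2$, so it supports two derivative-free blocks but not three. In both counterexamples all the stepsizes and $\nabla_zf$ tend to zero, so a stopping test based on these quantities does not detect the failure.

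The remedy requires no exchange of stepsizes among the blocks. Any $\phi_i>1$ with $\theta_i=\phi_i^{-1/(2q-1)}$ gives $P=1/2$.

Theorem 9 is also informative for the original method of [9]. Direct search on all the variables needs $O(\varepsilon^{-2})$ iterations even when $\phi=1$ [14]. For that value of $\phi$, using the available derivatives makes the worst case exponentially slower.

We do not know whether the function in Proposition 6 can be taken real analytic.

## Appendix A: Technical results

In the first two proofs we define $f$ near a compact set that contains all the points evaluated by the algorithm. A cutoff function joins it to $\|x\|^2$ elsewhere. This gives a coercive function with Lipschitz gradient. For finite $\nu$, the cutoff can be taken $C^\nu$ and semialgebraic.

*Proof of Proposition 5* We prescribe a spiral trajectory and interpolate it by Whitney's theorem, a technique also used in [13].

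Since $P>1$, there is a smooth partition of unity $\{\chi_i\}$ on $\Re/\mathbb Z$ with $\chi_i$ supported in an arc of length less than $p_i$. Let

$$t_k=(k+1)^{1/6},\qquad z^k=(1+1/t_k)(\cos2\pi t_k,\sin2\pi t_k),\qquad v^k=z^{k+1}-z^k.$$

Then $\|v^k\|$ lies between two positive multiples of $(k+1)^{-5/6}$.

Define recursively $s_i^k=1$ if $\chi_i(t_k)\Delta_i^k\ge\sigma(\Delta_i^k)$ and $s_i^k=0$ otherwise, and update $\Delta_i^k$ accordingly. The sequence $\{t_k\}$ is uniformly distributed modulo 1 [8, Chap. 1], so $\limsup_K\frac1K\sum_{k<K}s_i^k<p_i$. By (4), $\Delta_i^k$ tends to zero at a geometric rate, and so does

$$y_i^k=\sum_{j\ge k}s_i^j\Delta_i^j.$$

With $\Gamma(y,z)=\sum_i\chi_i(t)y_i$, put

$$g^k=-\frac{v^k}{\Lambda}-\nabla_z\Gamma(y^{k+1},z^k),\qquad\psi^k=\sum_{j\ge k}\left[\frac{\|v^j\|^2}{\Lambda}+\Gamma(y^{j+1},z^{j+1})-\Gamma(y^{j+1},z^j)\right].$$

Then $\|g^j\|\le C\|v^j\|$ and $|\psi^j-\psi^{j+1}|\le C\|v^j\|^2$. We claim that, for $k<l$,

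$$\|g^k\|+\|g^l\|\le C\|z^k-z^l\|,\qquad|\psi^k-\psi^l|\le C\|z^k-z^l\|^2. \tag{7}$$

If $t_l-t_k\le1/2$, this follows from $\sum_{j=k}^{l-1}\|v^j\|\le C(t_l-t_k)\le C\|z^k-z^l\|$. Otherwise, comparing the radii gives $\|z^k-z^l\|\ge(k+1)^{-1/3}/3$, while the left-hand sides in (7) are at most $C(k+1)^{-5/6}$ and $C(k+1)^{-2/3}$.

Whitney's theorem [12, Chap. VI, Theorem 4] states that bounded data satisfying

$$\|g^k-g^l\|\le C\|z^k-z^l\|,\qquad|\psi^k-\psi^l-(g^l)^\top(z^k-z^l)|\le C\|z^k-z^l\|^2$$

for all $k,l$ are interpolated by a function $\psi$ with Lipschitz gradient: $\psi(z^k)=\psi^k$ and $\nabla\psi(z^k)=g^k$. By (7) it applies.

Let $f=\psi+\Gamma$, as in (3). The polls have the prescribed outcomes, and

$$\nabla_zf(y^{k+1},z^k)=-v^k/\Lambda,\qquad f(y^{k+1},z^k)-f(y^{k+1},z^{k+1})=\|v^k\|^2/\Lambda.$$

Hence $\beta=\Lambda$ is always accepted, and the algorithm generates $\{(y^k,z^k)\}$. At every iterate $\sum_i\nabla_if=1$, which proves the assertion. $\square$

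*Proof of Proposition 6* Each block will repeat three activities. It stays idle while its stepsize collapses. It then pushes $z$ around a circle while its stepsize recovers. Finally it copies a smaller value from the blocks that are pushing at that time.

**The function.** Choose $\eta\in(0,1/(6q))$ such that the numbers $p_i(1-2\eta)-\eta$ are positive and have sum greater than one. They are the lengths of the intervals $(\ell_i,1-3\eta)$, where $\ell_i=(1-p_i)(1-2\eta)>0$. Hence there are offsets $o_i$ such that the open arcs $o_i+(\ell_i,1-3\eta)$ cover $\Re/\mathbb Z$.

Let $\tau_i(t)$ be the largest element of $o_i+\mathbb Z$ not exceeding $t$, and call $u=t-\tau_i(t)$ the *phase* of block $i$. Since $3q\eta<1$, after a common rotation we may assume that all the phases of $t=0$ lie in $(0,1-3\eta)$.

Let $\rho(s)=0$ for $s\le0$. For $s>0$, let $\rho(s)=s^{\nu+1}$ if $\nu<\infty$ and $\rho(s)=\exp(-s^{-1/3})$ if $\nu=\infty$. From bumps of the form $\rho(\cos2\pi(t-t')-\cos2\pi l)$ we obtain non-negative 1-periodic $C^\nu$ functions $\chi_i,\kappa_i$ such that:

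- $\sum_i\chi_i=1$, and $\chi_i>0$ exactly at the phases in $(\ell_i,1-3\eta)$;
- $\kappa_i>0$ exactly at the phases in $(1-3\eta,1)$, and $\kappa_i\ge\exp(-(1-u)^{-1/2})$ for $u$ near 1.

We call block $i$ *driving* if $\chi_i(t)>0$, *copying* if $\kappa_i(t)>0$, and *idle* otherwise.

For a small $\mu>0$, let $E$ be a positive $C^\nu$ function with

$$E(t+1)=e^{-\mu}E(t),\qquad|E'/E+\mu|\le\mu^2.$$

For $\nu=\infty$, take $E(t)=e^{-\mu t}$. For $\nu<\infty$, take $E(t)=\sum_{n\in\mathbb Z}e^{-\mu n/2}(\omega Q)(t-n/2)$. Here $\omega$ is a bump as above, supported in $[-1/3,1/3]$ and normalized so that $\sum_n\omega(t-n/2)=1$. The function $Q$ is a trigonometric polynomial of period 1 that is sufficiently close to $e^{-\mu t}$ in $C^1[-1/3,1/3]$.

The functions $b_i(t)=\chi_i(t)E(t)/E(\tau_i(t))$ are $C^\nu$ and 1-periodic. For $\|y\|_\infty\le2$ and $1/2\le\|z\|\le3/2$, define

$$B=\sum_ib_i(t)y_i,\qquad f=\frac{1-\gamma}{2\Lambda}(\|z\|-1)^2+B+\sum_i\kappa_i(t)(y_i-B)^2. \tag{8}$$

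For $\nu<\infty$ the coefficients are piecewise rational in $z/\|z\|$, so $f$ is semialgebraic. At $y=0$ we have $\sum_i\nabla_if=\sum_ib_i\ge e^{-\mu}$, so no point of the circle in the statement is stationary.

**The invariants.** We first fix $\mu$ small, and then a small scale $\alpha>0$. Constants in $O(\cdot)$ are independent of $\mu$, $\alpha$ and $k$. Constants $C$ may depend on $\mu$ but not on $\alpha$ or $k$. The symbol $o(\cdot)$ refers to $\alpha\to0$, uniformly in $k$.

Let $2\pi t^k$ be the angle of $z^k$, lifted to $\Re$, and put

$$a_k=\alpha E(t^k),\qquad A_i^k=\frac{y_i^k}{\alpha E(\tau_i(t^k))}.$$

A *cycle* of block $i$ consists of the iterations with $t^k\in[\tau,\tau+1)$, where $\tau\in o_i+\mathbb Z$. With a cycle we associate

$$a=\alpha E(\tau),\qquad N=\frac{4\pi^2}{\Lambda\mu a},\qquad H(u)=\min\{p_iu,\ (1-p_i)(1-2\eta-u)\}.$$

We shall prove the following properties for all $i$ and $k$.

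- (I1) $|\|z^k\|-1|\le\mu$, $|y_i^k|\le2a_k$ and $\Delta_i^k\le1$.
- (I2) If block $i$ is driving, then $\Delta_i^k\le a_k^3$ and $|A_i^k-1|\le\mu^2$.
- (I3) At the first iteration of a cycle of block $i$, $|h_i^k-NH(u)|\le\mu N$.

For the moment, let the algorithm start in the open set

$$\Omega=\{x:\ |t|<\alpha,\ \ |\|z\|-1|<\mu,\ \ |A_i-1|<\mu^2/2\text{ for all }i\},$$

with each depth within 1 of the value of $NH(u)$ at $t=0$. The restriction on the initial stepsizes is removed at the end. Properties (I1)–(I3) then hold at $k=0$. We proceed by induction. The estimates below establish them at iteration $k+1$ using them only up to iteration $k$.

**One iteration.** An idle block fails, because $f$ does not depend on it. A driving block moves by at most $a_k^3$.

Let $T_i^k$ be the value of $B$ at $x^{k,i}$. For a copying block, $B$ does not depend on $y_i$. As a function of $y_i$, $f$ is then $\kappa_i(t^k)(y_i-T_i^k)^2$ plus a constant. The poll does not increase the distance of $y_i$ from $T_i^k$, and with $e^k=y_i^k-T_i^k$ we have

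$$s_i^k=1\iff|e^k|\ge\tfrac12\left(1+\sigma_0/\kappa_i(t^k)\right)\Delta_i^k. \tag{9}$$

It follows that $\|y^{k+1}\|\le Ca_k$ and

$$\Big|T_i^k-a_k\sum_j\chi_j(t^k)A_j^k\Big|\le Ca_k^3. \tag{10}$$

We have $\sum_j\chi_j'=0$, and $\chi_j'=0$ wherever $\chi_j=0$. Differentiating $B=\alpha E\sum_j\chi_jA_j$ and using (I2), we obtain at $(y^{k+1},z^k)$

$$\partial_tB=-(1+O(\mu))\mu a_k,\qquad|\partial_tf-\partial_tB|\le Ca_k^2.$$

The Hessian of $f(y^{k+1},\cdot)$ on the annulus has norm at most $(1-\gamma)/\Lambda+o(1)$, so $\beta=\Lambda$ is accepted. In the polar frame at $z^k$, the point $z^{k+1}$ has radial component $1+\gamma(\|z^k\|-1)$ and tangential component $-\Lambda\,\partial_tf/(2\pi\|z^k\|)$. Therefore

$$|\|z^{k+1}\|-1|\le\gamma|\|z^k\|-1|+Ca_k^2,\qquad t^{k+1}-t^k=(1+O(\mu))\frac{\Lambda\mu a_k}{4\pi^2}. \tag{11}$$

This preserves the first bound in (I1). The polls change $B$ by at most $Ca_k^3$, so Taylor's formula in $t$ gives

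$$T_i^k-T_i^{k+1}=(1+O(\mu))\,\mu a_k(t^{k+1}-t^k)\ge a_k^2/C. \tag{12}$$

Now fix a cycle of block $i$. Throughout it, $a_k=(1+O(\mu))a$. By (11), an interval of phases of length $l$ takes $(1+O(\mu))Nl+O(1)$ iterations.

**Phases $u\le1-5\eta/2$.** The block fails while $u\le\ell_i$. Afterwards its depth decreases by at most $1-p_i$ per iteration. By (I3), $h_i^k\ge N(H(u)-O(\mu))$.

On $[\ell_i,1-5\eta/2]$ we have $H\ge(1-p_i)\eta/2$, and hence $\Delta_i^k\le e^{-N/C}\le a^4$. This proves the stepsize bound in (I2). It also shows that $A_i^k$ changes by at most $Ca^2$ in this part of the cycle.

At these phases the block succeeds in each of the following two cases.

- If $b_i(t^k)\ge a$, then along the poll segment $\nabla_if=b_i\big(1-2\sum_j\kappa_j(y_j-B)\big)\ge a/2\ge\sigma_0\Delta_i^k$.
- If $\kappa_i(t^k)\ge a$, then $u>1/2$, so (10) gives $T_i^k\le(1-\mu/2+O(\mu^2))a$. Also $y_i^k\ge(1-2\mu^2)a$, by (I2) at the preceding driving phases. Thus $e^k\ge\mu a/4$, and (9) applies.

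The remaining phases in $[\ell_i,1-5\eta/2]$ lie within $o(1)$ of $\ell_i$ or of $1-3\eta$, and they account for $o(N)$ iterations. Hence

$$h_i^k=N(H(u)+O(\mu))\qquad\text{for }u\le1-5\eta/2. \tag{13}$$

**Phases $u>1-5\eta/2$.** Initially $|e^k|=O(\mu)a$. By (12), the total variation of $T_i^k$ over the cycle is $O(\mu)a$. Thus $|e^k|=O(\mu)a$ throughout, and $y_i^k=(1+O(\mu))a_k$ here and in the first part of the next cycle. By (9), a success requires $\Delta_i^k\le2|e^k|$, so the stepsize stays below 1. This completes the verification of (I1).

The block fails at least twice at phases in $(1-5\eta/2,1-\eta]$. Otherwise (13) would remain valid up to phase $1-\eta$, where $H=-(1-p_i)\eta$, and this contradicts $\Delta_i^k\le1$.

Let $\xi=64/\ln^2(1/a)$. At phases in $(1-5\eta/2,1-\xi]$ we have $\kappa_i\ge a^{1/8}$. By (9), a failure at such a phase implies

$$|e^k|\le Ca^{-1/8}\Delta_i^k. \tag{14}$$

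Let $k<l$ be consecutive failures in this range. Since only successes occur between them, $\Delta_i^k\le\Delta_i^l/\theta_i$ and $|y_i^l-y_i^k|\le\Delta_i^l/(\phi_i-1)$. By (12) and (14),

$$a^2/C\le T_i^k-T_i^l\le|e^k|+|e^l|+|y_i^l-y_i^k|\le Ca^{-1/8}\Delta_i^l.$$

Consequently $a^3\le\Delta_i^k\le1$ at all phases in $(1-\eta,1-\xi]$. The depth at the beginning of the next cycle therefore lies between $0$ and $C\ln(1/a)+C\xi N=o(N)$. This proves (I3).

**Accuracy of the copy.** At phases $u>1-5\eta/2$, a success decreases $(y_i-B)^2$ by at least $(\Delta_i^k)^2/C$. Between two polls of block $i$, this quantity increases by at most $Ca(T_i^k-T_i^{k+1})$. Hence $\sum s_i^k(\Delta_i^k)^2\le Ca^2$ over these phases.

The window of phases $[1-2\xi,1-\xi]$ contains at least $a^{-3/4}$ iterations. In it $a^3\le\Delta_i^k\le1$, so every run of successes or of failures has length at most $C\ln(1/a)$. The window thus contains at least $a^{-1/2}$ successes immediately followed by a failure. One of these successes has $\Delta_i^k\le Ca^{5/4}$, and (14) gives $|e^{k+1}|\le Ca^{9/8}$.

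From then to the end of the cycle, $T_i^k$ varies by at most $C\xi a$. If $k$ is the last iteration of the cycle, we obtain $|y_i^{k+1}-T_i^k|\le C\xi a$. By (10) and (11),

$$\Big|A_i^{k+1}-\sum_j\chi_j(t^k)A_j^k\Big|\le C\xi. \tag{15}$$

Consider the running maximum of $|A_j^k-1|$, taken over all blocks $j$ and all iterations at which their phase is at most $1-5\eta/2$. The sum in (15) is a convex combination of values of driving blocks. Hence each cycle increases this maximum by at most $Ca^2+C\xi\le C\xi$.

Since $\ln(1/a)=\ln(1/\alpha)+\mu\tau+O(1)$, the sum of $\xi$ over all cycles of all blocks is at most

$$C\sum_{n\ge0}\big(\ln(1/\alpha)+\mu n-C\big)^{-2}=o(1).$$

The maximum therefore stays below $\mu^2/2+o(1)\le\mu^2$. This proves (I2) and closes the induction.

By (11), $t^k$ increases to infinity with increments that tend to zero. Hence $a_k\to0$, $y^k\to0$ and $\|z^k\|\to1$, and the set of limit points is the whole circle.

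**Arbitrary initial stepsizes.** We add $K$ preliminary iterations. Since $0<p_i<1$, for large $K$ there are integers $S_i\in[0,K]$ such that $h_i^0+p_iK-S_i$ is within 1 of the required value $NH(u)$. For $k=0,\dots,K-1$, define

$$f=C_k+\frac{4z_1}{\Lambda}+\sum_{i:\,k\ge K-S_i}y_i$$

on the set where $\|y\|_\infty\le2+\max_i\Delta_i^0$ and $\|z-(1+4(K-k),0)\|\le1$. These sets are disjoint from each other and from the domain of (8). Choose $C_{K-1},\dots,C_0$ in this order, so large that the Armijo test always accepts $\beta=\Lambda$.

Each preliminary iteration translates $z$ by $(-4,0)$. Block $i$ fails $K-S_i$ times and then succeeds $S_i$ times, because the stepsizes in the last $S_i$ iterations are below the final one, which is $o(1)$. The first $K$ iterations therefore map a translate of $\Omega$ onto $\Omega$ and produce the required depths. This translate is the desired open set. $\square$

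*Proof of Proposition 8* We interpolate a prescribed sequence on the line, in the manner of [3, 4]. Let $\eta=\min\{1/2,\ 1/\sigma_0,\ (1-\gamma)\gamma^2\Lambda\}$. If iteration $k$ has position $j\in\{0,\dots,l-1\}$ in a stage of length $l$, set

$$g^k=2\varepsilon\gamma^{\min\{j,\,l-j\}},\qquad z^{k+1}=z^k+\Lambda g^k,$$

with $z^0=0$ and $g^K=2\varepsilon$. Then $g^{k+1}/g^k\in[\gamma,1/\gamma]$, and $g^k\ge2\gamma\varepsilon$ at the last iteration of each stage.

Let $\psi'$ be the piecewise linear function with values $-g^k$ at $z^k$ that vanishes outside $(z^0-\varepsilon,z^K+\varepsilon)$. Its Lipschitz constant is at most $\max\{2,1/(\gamma\Lambda)\}$, and

$$\psi(z^k)-\psi(z^{k+1})=\tfrac12\Lambda g^k(g^k+g^{k+1})\ge\tfrac12(1+\gamma)\Lambda(g^k)^2. \tag{16}$$

Each stage decreases $\psi$ by at most $C\varepsilon^2$, whatever its length.

Let $a_i(z^k)=2\varepsilon s_i^k$ for $k<K$ and $a_i(z^K)=0$. Interpolate these values by cubics with zero derivative at the nodes, and extend $a_i$ by constants. It varies only on intervals of length at least $2\gamma\Lambda\varepsilon$, so $|a_i'|\le C$ and $|a_i''|\le C/\varepsilon$. Fix a smooth, compactly supported $S$ with $S(u)=u$ on $[-1,1]$, and set

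$$f(y,z)=\psi(z)+\sum_ia_i(z)\,\varepsilon S(y_i/\varepsilon),\qquad x^0=0.$$

The Lipschitz constant of $\nabla f$ is bounded independently of $\varepsilon$ and of the schedule, and $f(x^0)-\inf f\le CJ\varepsilon^2$.

We check by induction that the algorithm follows the schedule, with $y_i^k\in[-\eta\varepsilon,0]$. If $s_i^k=0$, then $f(\cdot,z^k)$ does not depend on $y_i$, and block $i$ fails. If $s_i^k=1$, the direction $-1$ decreases $f$ by $2\varepsilon\Delta_i^k\ge\sigma_0(\Delta_i^k)^2$, and the direction $+1$ increases it.

Next, $\nabla_zf(y^{k+1},z^k)=-g^k$. The step to $z^{k+1}$ changes the coupling term only at the end of a stage, where it increases it by at most

$$2\eta\varepsilon^2\le\tfrac12(1-\gamma)\Lambda(g^k)^2.$$

By (16), $\beta=\Lambda$ is accepted.

Finally, $\|\nabla f(x^k)\|\ge2\varepsilon$ for $k<K$. In an empty stage $g^k=2\varepsilon$, and in the other stages the successful block has derivative $2\varepsilon$. Adding to $f$ the squared distance from a ball that contains all the evaluated points ensures Assumption 1, and increases the Lipschitz constant by at most 2. $\square$
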